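# The best error bound constant of a convex inclusion as a function of the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which functions of $b$ can be the best global error bound constant $\tau_b$ of a convex inclusion $Ax-b\in K$. Let $K$ lie in Euclidean space, let $A$ have norm one and not be onto, and let some solution set be a nonempty proper subset. We show that $(\tau_b^2-1)^{1/2}$ is lower semicontinuous, satisfies a majorization inequality on $\ker(A^*)$, and satisfies one further condition when its infimum is zero. Conversely, every function with these properties occurs for a suitable $K$, provided that $A$ has rank at least two and that either the function has positive infimum or $A^*$ is isometric on a plane. For closed convex multifunctions from $\mathbb R^n$ to $\mathbb R^m$ with $m\ge2$ and arbitrary norms, the same three properties characterize the best constant with no further restriction. Consequences include a maximum principle and a sharp estimate of the constant at one right-hand side from a bound at others.

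**Keywords** Error bound · Convex inclusion · Convex multifunction · Hoffman constant · Majorization

## 1 Introduction

Global error bounds go back to Hoffman [6], and much of the later work concerns the size of the constant. We consider the convex inclusion problem

$$Ax-b\in K, \tag{1}$$

where $X$ is a normed linear space, $A:X\to\mathbb R^m$ is linear and continuous, and $K\subset\mathbb R^m$ is nonempty, closed and convex. Write $S_b$ for the solution set, and let $\tau_b$ be the least $\tau\ge0$ such that

$$\operatorname{dist}(x,S_b)\le\tau\operatorname{dist}(Ax-b,K)\quad\text{for all }x\in X. \tag{2}$$

We put $\tau_b=\infty$ if there is no such $\tau$, in particular if $S_b=\emptyset$.

Earlier work mostly treats either the supremum of $\tau_b$ or one value of it. For polyhedral $K$ the supremum over feasible $b$ is finite [6], and exact formulas are given in [12]. Burke and Tseng [2] obtained a uniform bound for general $K$ under the condition

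$$A(X)+K_\infty=\mathbb R^m, \tag{3}$$

where $K_\infty$ is the recession cone, and He [5] weakened this condition. Criteria and formulas at a single parameter, for inclusions, inequality systems or multifunctions, are in [1,3,8,11,15]. Stability under perturbation is studied in [7,9], and [4] finds the levels at which a polynomial has a Hölderian error bound.

In Example 3.1 of [5], $\tau_b$ has the same value at every feasible $b$. This is not typical (see [3]), and it suggests a question that we have not found in the literature: *for a given $A$, which functions $b\mapsto\tau_b$ occur as $K$ varies?*

We answer it in terms of a class of functions that we call admissible (Definition 2.1). The definition refers only to the values of the function, and its main requirement is a majorization inequality. Let $\mathbb R^m$ be Euclidean, $\|A\|=1$, $A(X)\ne\mathbb R^m$ and $A(X)\not\subset K_\infty$. Theorem 3.1 shows that $(\tau_b^2-1)^{1/2}$ is admissible on $\ker(A^*)$. Theorem 3.2 shows that every admissible function with positive infimum occurs when $A$ has rank at least two. Functions with infimum zero occur too when $A^*$ is isometric on a plane, as it is in He's example. We do not prove a converse in the remaining cases.

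We then obtain an interpolation criterion, a sharp estimate of $\tau_b$ from a bound at other right-hand sides, and a description of the sets on which a given constant is valid. Example 3.2 shows that the number of points in the majorization inequality cannot be bounded. As an application, Theorem 4.1 characterizes the best constants of convex multifunctions with values in a space of dimension at least two, for arbitrary norms.

## 2 Preliminaries

The closed unit ball of any space is denoted by $\mathbb B$, and $Z$ is a normed space of finite positive dimension. For a convex set $C$ we write $\sigma_C$ for its support function and $\operatorname{barr}(C):=\operatorname{dom}\sigma_C$ for its barrier cone. If $C$ is nonempty and closed, the polar of $\operatorname{barr}(C)$ is $C_\infty$ [14, Corollary 14.2.1]. The lineality space of $C$ is $C_\infty\cap(-C_\infty)$.

For a convex function $f:Z\to\mathbb R\cup\{+\infty\}$, the conjugate is $f^*$ and the *slope* is

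$$s_f(z):=\inf\{\|p\|:p\in\partial f(z)\},\qquad\inf\emptyset:=\infty .$$

The infimum is attained when finite, and $s_f$ is lower semicontinuous when $f$ is closed and proper. By separation, $s_f(z)\le t$ if and only if $f(z)$ is finite and

$$f(z)\le f(z')+t\|z'-z\| \tag{4}$$

for all $z'$, or equivalently for all $z'$ near $z$. If $f\ge g$ and $f(z)=g(z)$, then $s_f(z)\le s_g(z)$. For finite $f,g$ and $\alpha,\beta\ge0$ we have $s_{\alpha f+\beta g}\le\alpha s_f+\beta s_g$.

We write $(y_0,\dots,y_N)\prec(z_0,\dots,z_N)$ if $y_i=\sum_j\omega_{ij}z_j$ for a doubly stochastic matrix $(\omega_{ij})$. This is multivariate majorization [10].

Let $\kappa:Z\to[0,\infty]$ and $\operatorname{dom}\kappa:=\{\kappa<\infty\}$. For $z_0\in Z$, let $M_\kappa(z_0)$ be the set of $p\in Z^*$ such that

$$\langle p,y_0-z_0\rangle\le\sum_{i=1}^N\kappa(z_i)\|y_i-z_i\| \tag{5}$$

whenever $N\ge1$, $z_1,\dots,z_N\in\operatorname{dom}\kappa$ and $(y_0,\dots,y_N)\prec(z_0,\dots,z_N)$. This set is closed and convex, and it contains $0$. For $c>0$, let $C_c$ be the closed convex hull of $\{\kappa\le c\}$.

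**Definition 2.1** The function $\kappa$ is *admissible* if the following hold.

(a) $\kappa$ is lower semicontinuous.

(b) $\kappa(z)\le\sup\{\|p\|:p\in M_\kappa(z)\}$ for every $z\in Z$.

(c) If $\inf\kappa=0$, then $\kappa$ vanishes on $\bigcap_{c>0}C_c$, and $\kappa(\cdot+d)=\kappa$ for each $d$ that lies in the lineality space of every $C_c$.

## 3 Error bound constants for convex inclusions

We first identify the admissible functions with the suprema of slopes of convex functions. The construction in the next lemma is the classical Lipschitz envelope.

**Lemma 3.1** *Let $f$ be closed, proper and convex on $Z$, and let $t\mathbb B$ meet $\operatorname{dom}f^*$. Then*

$$f_t(z):=\max\{\langle p,z\rangle-f^*(p):\|p\|\le t\}$$

*is finite and convex, $\partial f(z)\cap t\mathbb B\subset\partial f_t(z)$, and $s_{f_t}=\min\{s_f,t\}$.*

*Proof* The set $\partial f_t(z)$ consists of the maximizers. If $\partial f(z)$ meets $t\mathbb B$, the maximizers form the set $\partial f(z)\cap t\mathbb B$. Otherwise every maximizer has norm $t$, because one of smaller norm would maximize the concave objective globally and so belong to $\partial f(z)$. □

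The next proof uses Rockafellar's theorem that every cyclically monotone relation is contained in the subdifferential of a closed proper convex function [14, Theorem 24.8].

**Lemma 3.2** *Let $\kappa:Z\to[0,\infty]$ and $\|p\|\le\kappa(z_0)$. Then $p\in M_\kappa(z_0)$ if and only if $p\in\partial g(z_0)$ for some finite convex function $g$ with $s_g\le\kappa$.*

*Proof* Suppose that $g$ exists. For data as in (5), choose $p_i\in\partial g(z_i)$ with $\|p_i\|\le\kappa(z_i)$. By Jensen's inequality and double stochasticity,

$$\langle p,y_0-z_0\rangle+\sum_{i=1}^N\langle p_i,y_i-z_i\rangle\le\sum_{i=0}^N\bigl(g(y_i)-g(z_i)\bigr)\le0. \tag{6}$$

This gives (5).

Conversely, let $p\in M_\kappa(z_0)$, and fix distinct points $z_1,\dots,z_N$ of $\operatorname{dom}\kappa\setminus\{z_0\}$. The left side of (6) is affine in the doubly stochastic matrix $(\omega_{ij})$ and affine in $(p_i)\in\prod_i\kappa(z_i)\mathbb B$. By (5), its minimum over $(p_i)$ is nonpositive for each matrix. The minimax theorem gives one choice of $(p_i)$ for which it is nonpositive for every matrix. Taking permutation matrices, we see that the pairs $(z_0,p),(z_1,p_1),\dots,(z_N,p_N)$ are cyclically monotone.

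By Tychonoff's theorem we can therefore choose $p_z\in\kappa(z)\mathbb B$ for all $z\in\operatorname{dom}\kappa\setminus\{z_0\}$ so that the pairs $(z,p_z)$ together with $(z_0,p)$ are cyclically monotone. Rockafellar's theorem gives a closed proper convex $f$ with $p\in\partial f(z_0)$ and $s_f\le\kappa$. Take $g:=f_t$ with $t=\|p\|$. □

The function $g$ may have a kink at $z_0$, and then its slope there can be much smaller than $\|p\|$. The following lemma removes the kink.

**Lemma 3.3** *Let $\kappa$ satisfy* (a) *and* (c)*, and let the inequality in* (b) *hold at $z_0$. Then*

$$\kappa(z_0)=\sup\{s_f(z_0):f\text{ finite and convex},\ s_f\le\kappa\}.$$

*Proof* We may assume $\kappa(z_0)>0$. Fix $0<t<\kappa(z_0)$. We first find a subspace $V$ along which $\kappa$ is invariant, a finite convex $g_0$ with $s_{g_0}\le\kappa$ and $g_0(z_0)=0$, an element $q\in t\mathbb B$ and a number $\delta>0$ such that

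$$g_0(z)\ge\langle q,z-z_0\rangle+\delta\operatorname{dist}(z-z_0,V)\quad\text{for all }z. \tag{7}$$

If $\inf\kappa>0$, take $V=\{0\}$, $q=0$, $\delta=\min\{t,\inf\kappa\}$ and $g_0=\delta\|\cdot-z_0\|$.

Suppose that $\inf\kappa=0$. The lineality spaces of the sets $C_c$ decrease as $c\downarrow0$, so they equal one subspace $V$ for all small $c$. By (c), $\kappa$ is invariant along $V$, and we can fix such a $c\le t$ with $z_0\notin C_c$. The convex cone

$$U:=\{u\in Z^*:\sigma_{C_c}(u)<\langle u,z_0\rangle\}$$

is nonempty. If $u\in U$ and $u'\in\operatorname{barr}(C_c)$, then $u+\mu u'\in U$ for small $\mu>0$. Hence $U$ and $\operatorname{barr}(C_c)$ have the same span, namely the annihilator $V^\perp$. So there are $q$ and $\delta>0$ with $q+\delta(\mathbb B\cap V^\perp)\subset U\cap c\mathbb B$. Put

$$g_0(z):=\sup\{\langle u,z-z_0\rangle:u\in\{0\}\cup(U\cap c\mathbb B)\}.$$

Then (7) holds. The function $g_0$ is nonnegative, $c$-Lipschitz, and zero on $C_c$. Its slope is thus $0$ on $C_c$ and at most $c<\kappa$ elsewhere.

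Now choose $p\in M_\kappa(z_0)$ with $\|p\|=t$, and take $g$ from Lemma 3.2. For $0<\varepsilon<1$ put

$$h:=(1-\varepsilon)g+\varepsilon g_0,\qquad p':=(1-\varepsilon)p+\varepsilon q,\qquad\ell:=h(z_0)+\langle p',\cdot-z_0\rangle .$$

Then $s_h\le\kappa$, $(1-2\varepsilon)t\le\|p'\|\le t$, and $h\ge\ell+\varepsilon\delta\operatorname{dist}(\cdot-z_0,V)$. By (a) and invariance, there is $r>0$ such that $\kappa>t$ on $z_0+r\mathbb B+V$. Let

$$f:=\max\{h,\ \ell+\varepsilon\delta r\}.$$

The open set $\{h<\ell+\varepsilon\delta r\}$ contains $z_0$ and lies in $z_0+r\mathbb B+V$. On this set $s_f=\|p'\|\le t<\kappa$. Elsewhere $s_f\le s_h\le\kappa$. Thus $s_f\le\kappa$ and $s_f(z_0)\ge(1-2\varepsilon)t$. Let $\varepsilon\downarrow0$ and $t\uparrow\kappa(z_0)$. □

A bounded-below convex function is determined by its slope up to a constant [13]. The next result describes the functions that are suprema of slopes.

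**Proposition 3.1** *For $\kappa:Z\to[0,\infty]$ the following are equivalent.*

(i) *$\kappa$ is admissible.*

(ii) *$\kappa=\sup_k s_{g_k}$ for a sequence of finite convex functions $g_k$.*

(iii) *$\kappa$ is the supremum of the slopes of a nonempty family of closed proper convex functions.*

*Proof* Assume (i). By Lemma 3.3, for each rational $t\ge0$ the open sets $\{s_f>t\}$, with $f$ finite, convex and $s_f\le\kappa$, cover $\{\kappa>t\}$. Taking countable subcovers gives (ii). Clearly (ii) implies (iii).

Assume (iii). By Lemma 3.1 we may suppose that the functions in the family are finite. Then (a) is clear, and (b) follows by applying Lemma 3.2 to subgradients of least norm.

To prove (c), let $\inf\kappa=0$, fix $f$ in the family, and put $D:=\operatorname{dom}f^*$. The function $f$ has arbitrarily small subgradients, so $0\in\overline D$ and $\operatorname{aff}D$ is a subspace. Fix $q\in\operatorname{ri}D$. If $\kappa(z)\le c$, there is $p\in\partial f(z)\cap c\mathbb B$. Since $z\in\partial f^*(p)$,

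$$\langle q,z\rangle\le f^*(p+q)-f^*(p).$$

Now $f^*$ is continuous at $q$ relative to $\operatorname{aff}D$ and lower semicontinuous at $0$. Hence

$$\lim_{c\downarrow0}\sigma_{C_c}(q)\le f^*(q)-f^*(0)=f^*(q)+\inf f<\infty. \tag{8}$$

Recall that $f(z)=\sup\{\langle q,z\rangle-f^*(q):q\in\operatorname{ri}D\}$ [14, Corollary 12.2.2]. If $z$ lies in every $C_c$, then (8) gives $f(z)\le\inf f$, so $s_f(z)=0$. If $d$ lies in the lineality space of every $C_c$, then (8) gives $\langle q,d\rangle=0$ for all $q\in\operatorname{ri}D$, so $f(\cdot+d)=f$. Taking the supremum over $f$ proves (c). □

We return to (1). **In the results on (1) in this section, $\mathbb R^m$ is Euclidean, $\|A\|=1$ and $A(X)\neq\mathbb R^m$.** The normalization is harmless, since dividing $A$ by $\|A\|$ multiplies $\tau_b$ by $\|A\|$. Put

$$L:=A(X),\qquad Z:=\ker(A^*)=L^\perp,$$

and let $P$ be the orthogonal projector onto $Z$. We call $K$ *nontrivial* if $L\not\subset K_\infty$, that is, if $\operatorname{barr}(K)\not\subset Z$. For a trivial $K$, every $S_b$ is either $X$ or empty.

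Two elementary facts will be used. First,

$$\operatorname{dist}(Ax-b,K)=\inf\{\|b'-b\|:x\in S_{b'}\}. \tag{9}$$

Second, $A(\mathbb B)$ is a convex neighborhood of $0$ in $L$, so $\overline{A(\mathbb B)}\subset(1+\varepsilon)A(\mathbb B)$ for all $\varepsilon>0$. Therefore

$$Ax-b+l\in K\ \text{ and }\ l\in r\overline{A(\mathbb B)}\quad\Longrightarrow\quad\operatorname{dist}(x,S_b)\le r. \tag{10}$$

For $w\in L$ define a convex function on $Z$ by

$$\psi_w(z):=\inf\{-\langle w,l\rangle:l\in L,\ l-z\in K\}.$$

Its conjugate is $q\mapsto\sigma_K(w-q)$. Let $\phi_w:=\psi_w^{**}$, and let

$$W:=\{w\in L:\|A^*w\|=1,\ (w+Z)\cap\operatorname{barr}(K)\ne\emptyset\}.$$

For $w\in W$, the function $\phi_w$ is closed, proper and convex. If $K$ is nontrivial, then $W\neq\emptyset$.

The following formula is obtained by the duality method of [2,5]. Related expressions for the constant at one parameter are in [1,3,15].

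**Proposition 3.2** *If $K$ is nontrivial, then for every $b\in\mathbb R^m$,*

$$\tau_b^2=\sup_{w\in W}\bigl(\|w\|^2+s_{\phi_w}(Pb)^2\bigr). \tag{11}$$

*Proof* Put $z:=Pb$. Suppose that $\tau_b<\infty$, and let $w\in W$. The convex function

$$\Psi(b'):=\inf\{-\langle w,Ax\rangle:x\in S_{b'}\}=\psi_w(Pb')-\langle w,b'\rangle$$

never equals $-\infty$ and is finite at $b$. By (2), (9) and $\|A^*w\|=1$, we have $\Psi(b)\le\Psi(b')+\tau_b\|b'-b\|$ for all $b'$. By (4), $\Psi$ has a subgradient at $b$ of norm at most $\tau_b$. It has the form $q-w$ with $q\in\partial\psi_w(z)\subset\partial\phi_w(z)$. As $q\perp w$, this proves "$\ge$" in (11).

Conversely, suppose that the right side of (11) equals $T^2<\infty$. Let $x\in S_{b'}$ and $r:=T\|b'-b\|$. For $w\in W$, choose $q\in\partial\phi_w(z)$ with $\|w-q\|\le T$. Since $\langle w,Ax-b'\rangle+\phi_w(Pb')\le0$, the subgradient inequality gives

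$$\langle w,Ax-b\rangle+\phi_w(z)\le\langle w-q,b'-b\rangle\le r .$$

Now $\phi_w(z)=\sup_{q'\in Z}\{\langle q',z\rangle-\sigma_K(w-q')\}$. By homogeneity it follows that

$$\langle y,Ax-b\rangle-\sigma_K(y)\le r\|A^*y\| \tag{12}$$

for all $y\in\operatorname{barr}(K)\setminus Z$. If $y\in\operatorname{barr}(K)\cap Z$, apply (12) to $y+\mu y'$ with $y'\in\operatorname{barr}(K)\setminus Z$, use sublinearity of $\sigma_K$, and let $\mu\downarrow0$. Thus (12) holds for all $y$.

Hence the compact convex set $Ax-b+r\overline{A(\mathbb B)}$ cannot be strongly separated from $K$, and so it meets $K$. By (10) and (9), $\tau_b\le T$. □

**Theorem 3.1** *If $K$ is nontrivial, there is an admissible function $\kappa$ on $Z$ such that*

$$\tau_b=\sqrt{1+\kappa(Pb)^2}\quad\text{for all }b\in\mathbb R^m. \tag{13}$$

*Proof* Each $w\in W$ has $\|w\|\ge1$. By (11), equation (13) holds with $\kappa$ equal to a supremum of functions $(\beta^2+s_\phi^2)^{1/2}$, where $\beta\ge0$ and $\phi$ is closed, proper and convex. By Lemma 3.1 we may take $\phi$ finite. By Proposition 3.1, it suffices to show that each such function is a supremum of slopes. This is clear if $\beta=0$.

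Let $\beta>0$ and fix $z_0$. Write the subgradient of least norm of $\phi$ at $z_0$ as $se$, with $s\ge0$ and $e$ a unit vector of $Z$. Put

$$t:=(\beta^2+s^2)^{1/2},\qquad g:=\bigl(s\phi+\beta^2\langle e,\cdot\rangle\bigr)/t .$$

By the Cauchy–Schwarz inequality, $s_g\le(s\,s_\phi+\beta^2)/t\le(\beta^2+s_\phi^2)^{1/2}$ everywhere. Every $q\in\partial\phi(z_0)$ satisfies $s\langle q,e\rangle\ge s^2$. Hence every subgradient of $g$ at $z_0$ has inner product at least $t$ with $e$, and $s_g(z_0)=t$. □

For the converse we encode a whole sequence of convex functions in a system with two unknowns.

**Lemma 3.4** *Let $f_1,f_2,\dots$ be finite convex functions on a finite dimensional normed space, and let $a_1>a_2>\cdots$. There are real numbers $\gamma_j$ such that, whenever $\|z\|\le k$, the system*

$$\xi+a_j\eta+f_j(z)\le\gamma_j\qquad(j=1,2,\dots)$$

*has a solution $(\xi,\eta)\in\mathbb R^2$ at which the $k$th inequality is an equality.*

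*Proof* Put $R_k:=2\max\{|f_j(z)|:j\le k,\ \|z\|\le k\}$. We choose $\gamma_k$ and $\eta_k$ by induction. First take $\gamma_k$ so large that

$$\gamma_k-a_k\eta_j\ge\gamma_j-a_j\eta_j+R_k\quad\text{for all }j<k.$$

Then, using $a_j>a_k$, take $\eta_k$ so negative that

$$\gamma_j-a_j\eta_k\ge\gamma_k-a_k\eta_k+R_k\quad\text{for all }j<k.$$

In the end, $\gamma_j-a_j\eta_k\ge\gamma_k-a_k\eta_k+R_{\max\{j,k\}}$ for all $j\neq k$. For $\|z\|\le k$, the pair $\eta=\eta_k$, $\xi=\gamma_k-a_k\eta_k-f_k(z)$ is the required solution. □

**Theorem 3.2** *Let $\kappa$ be admissible on $Z$. Suppose that one of the following holds:*

(i) *$A$ has rank at least two and $\inf\kappa>0$;*

(ii) *$\|A^*w\|=\|w\|$ for all $w$ in some two-dimensional subspace $\Pi$ of $\mathbb R^m$.*

*Then* (13) *holds for some nontrivial closed convex set $K$ for which every $b$ is feasible. If $\kappa$ is bounded, $K$ can be chosen to satisfy* (3).

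*Proof* Let $v$ be a unit vector with $\|A^*v\|=1$. There are $x_j\in\mathbb B$ with $\langle v,Ax_j\rangle\to1$, and $\|Ax_j\|\le1$ forces $Ax_j\to v$. Thus $v\in\overline{A(\mathbb B)}\subset L$. In case (i), let $e$ be such a vector and let $e'\in L$ be a unit vector orthogonal to $e$. In case (ii), let $e,e'$ be an orthonormal basis of $\Pi$; then $\Pi\cap\mathbb B\subset\overline{A(\mathbb B)}$.

Write $\kappa=\sup_ks_{g_k}$ as in Proposition 3.1, with each function repeated infinitely often. Choose a strictly decreasing sequence $a_k\to0$. In case (i), fix a finite $c$ with $0<c\le\inf\kappa$, take $a_1<c$, and put $f_k:=(1-a_k^2/c^2)^{1/2}g_k$. Then

$$a_k^2+s_{f_k}^2\le\kappa^2. \tag{14}$$

In case (ii), put $f_k:=g_k$. In both cases $s_{f_k}\le\kappa$ and $\limsup_ks_{f_k}=\kappa$ pointwise.

With $w_k:=e+a_ke'$ and $\gamma_k$ from Lemma 3.4, define

$$K:=\{v\in\mathbb R^m:\langle w_k,v\rangle+f_k(-Pv)\le\gamma_k\ \text{ for all }k\}.$$

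This set is closed and convex. By Lemma 3.4, every $b$ is feasible. Also $e\notin K_\infty$, so $K$ is nontrivial. Fix $b$ and put $z:=Pb$.

*Lower bound.* By Lemma 3.4, $\psi_{w_k}$ is finite everywhere and equals $f_k-\gamma_k$ on $k\mathbb B$. Apply (11) to $w_k/\|A^*w_k\|$. For $k>\|z\|$ this gives

$$\tau_b^2\ge\frac{\|w_k\|^2+s_{f_k}(z)^2}{\|A^*w_k\|^2}.$$

Letting $k\to\infty$, we obtain $\tau_b^2\ge1+\kappa(z)^2$.

*Upper bound.* Suppose that $\kappa(z)<\infty$. Let $x\in S_{b'}$, $z':=Pb'$ and $r:=(1+\kappa(z)^2)^{1/2}\|b'-b\|$.

In case (i), let $q_k\in\partial f_k(z)$ have least norm. By (14), $\|w_k-q_k\|^2\le1+\kappa(z)^2$. Hence

$$\langle w_k,Ax-b\rangle+f_k(z)\le\gamma_k+\langle w_k-q_k,b'-b\rangle\le\gamma_k+r .$$

Since $\langle w_k,e\rangle=1$, it follows that $Ax-b-re\in K$.

In case (ii), let $l_0$ be the orthogonal projection of $b-b'$ onto $\Pi$, and put $l:=l_0-\kappa(z)\|z-z'\|e$. By (4),

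$$\langle w_k,Ax-b+l\rangle+f_k(z)\le\langle w_k,Ax-b'\rangle+f_k(z')\le\gamma_k,$$

so $Ax-b+l\in K$. Moreover $l\in\Pi$, and $\|l\|\le r$ by the Cauchy–Schwarz inequality, because $\Pi\perp Z$.

In both cases (10) gives $\operatorname{dist}(x,S_b)\le r$. Together with (9), this proves (13).

Finally, if $\kappa\le t<\infty$, then every $f_k$ is $t$-Lipschitz. So $d-t\|d\|e\in K_\infty$ for all $d\in Z$, and (3) follows. □

*Remark 3.1* Under (3), $\tau_b$ is bounded [2,5]. Theorem 3.2 shows that, in cases (i) and (ii), boundedness is the only additional restriction that (3) places on this function.

The constant can also be prescribed on a subset, for instance at finitely many right-hand sides.

**Corollary 3.1** *Let $A$ have rank at least two, and let $F\subset Z$ be nonempty and closed. Let $\lambda:F\to\mathbb R$ be lower semicontinuous with $\inf\lambda>0$, and put $\lambda:=\infty$ off $F$. There is a nontrivial $K$ with $\tau_z^2=1+\lambda(z)^2$ for all $z\in F$ if and only if*

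$$\lambda(z)\le\sup\{\|p\|:p\in M_\lambda(z)\}\quad\text{for all }z\in F .$$

*Proof* If $K$ exists, the function $\kappa$ in (13) satisfies $\kappa\le\lambda$, with equality on $F$. Then $M_\kappa(z)\subset M_\lambda(z)$, and (b) gives the condition.

Conversely, let $\kappa$ be the supremum of $s_f$ over all finite convex $f$ with $s_f\le\lambda$. It is admissible by Proposition 3.1 and equals $\lambda$ on $F$ by Lemma 3.3. Linear functions show that $\kappa\ge\inf\lambda$. Apply Theorem 3.2. □

When only a constant upper bound is prescribed, the answer is explicit. For a nonempty closed set $F\subset Z$, put $\rho_F:=1$ on $F$ and

$$\rho_F(z):=\sup\{\|p\|:\langle p,z'-z\rangle\le\|z'-z\|\ \text{ for all }z'\in F\}\quad(z\notin F).$$

For $\|p\|>1$, let $U_p:=\{v:\langle p,v\rangle>\|v\|\}$. These are open Bishop–Phelps cones. In Euclidean space they are the open circular cones of half-angle less than $\pi/2$.

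**Proposition 3.3** *Let $Z$ have any norm, let $F\subset Z$ be nonempty and closed, and let $0<t<\infty$. Then $t\rho_F$ is the largest admissible function that is at most $t$ on $F$. Moreover, $\rho_F(z)>1$ if and only if $z$ lies in a cone $a+U_p$ disjoint from $F$.*

*Proof* Let $\kappa$ be admissible with $\kappa\le t$ on $F$. Take $z\notin F$, $z'\in F$ and $p\in M_\kappa(z)$. Exchanging $z$ and $z'$ in (5), with $N=1$, gives $\langle p,z'-z\rangle\le t\|z'-z\|$. By (b), $\kappa\le t\rho_F$.

Suppose that $a+U_p$ misses $F$. For $z\in a+U_p$, the cone $z+U_p\subset a+U_p$ also misses $F$, so $\rho_F(z)\ge\|p\|$. The function

$$f:=\max\{\|\cdot-a\|,\ \langle p,\cdot-a\rangle\}$$

has slope $\|p\|$ on $a+U_p$ and slope at most one elsewhere. Since $\rho_F\ge1$, we get $s_f\le\rho_F$.

Conversely, let $z\notin F$, and let $p$ be as in the definition of $\rho_F(z)$, with $\|p\|>1$. Take $1/\|p\|<\theta<1$ and $v\in U_{\theta p}$ with

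$$(1+\|p\|)\|v\|\le(1-\theta)\operatorname{dist}(z,F).$$

Put $a:=z-v$. For $z'\in F$,

$$\theta\langle p,z'-a\rangle\le\theta\|z'-z\|+\|p\|\|v\|\le\|z'-z\|-\|v\|\le\|z'-a\| .$$

Thus $a+U_{\theta p}$ contains $z$ and misses $F$. Letting $\theta\uparrow1$, we see that $\rho_F$ is the supremum of the slopes of the functions $f$ above and of one linear function of slope one. By Proposition 3.1, $t\rho_F$ is admissible. □

**Corollary 3.2** *Let $1<T<\infty$, and let $F\subset Z$ be nonempty and closed.*

(i) *If $K$ is nontrivial and $\tau_z\le T$ for all $z\in F$, then*

$$\tau_b^2\le1+(T^2-1)\rho_F(Pb)^2\quad\text{for all }b\in\mathbb R^m. \tag{15}$$

*If $A$ has rank at least two, there is one such $K$ for which equality holds at every $b$.*

(ii) *If $K$ is nontrivial and $\Omega\subset Z$ is nonempty, bounded and open, then $\sup_{z\in\Omega}\tau_z\le\sup_{z\in\partial\Omega}\tau_z$.*

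(iii) *Let $A$ have rank at least two. Then $F=\{z\in Z:\tau_z\le T\}$ for some nontrivial $K$ if and only if $Z\setminus F$ is a union of translates of open circular cones.*

*Proof* Part (i) follows from Proposition 3.3 and Theorems 3.1 and 3.2. Every ray from a point of $\Omega$ meets $\partial\Omega$, so $\rho_{\partial\Omega}=1$ on $\Omega$, and (ii) follows from (15). By (i), $F$ is a set as in (iii) exactly when $\rho_F>1$ off $F$. Now use the last assertion of Proposition 3.3. □

For instance, let $\dim Z=n$, and suppose that $\tau_z\le T$ at the vertices of a regular simplex in $Z$. The function $\rho_F$ of the vertex set equals $n$ at the center. So the constant there is at most $\bigl(1+n^2(T^2-1)\bigr)^{1/2}$, and this value occurs for every $A$ of rank at least two.

*Example 3.1* Let $A$ be the orthogonal projector of $\mathbb R^3$ onto $\{x_3=0\}$, as in [5, Example 3.1]. Then $Z$ is a line, and case (ii) of Theorem 3.2 applies.

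On a line, slopes of convex functions are quasiconvex, and hence so are admissible functions. Conversely, a lower semicontinuous quasiconvex $\kappa\ge0$ is the supremum over $t>0$ of the slopes of $t\operatorname{dist}(\cdot,\{\kappa\le t\})$. Here an empty level set is handled by a linear function of slope $t$.

Therefore, as $K$ ranges over the nontrivial sets, $\tau_b$ ranges over exactly the lower semicontinuous quasiconvex functions of $b_3$ with values in $[1,\infty]$. The set chosen in [5] gives the function equal to $1$ at $b_3=0$ and to $\infty$ elsewhere.

Already in dimension two, no bound on $N$ can be imposed in (5).

*Example 3.2* Fix $N\ge1$, and put

$$J:=N+2,\qquad\Delta:=\frac{\pi}{2J},\qquad\alpha:=\cos\Delta,\qquad\mu:=\frac{\cos2\Delta}{\cos^2\Delta}\in(0,1).$$

In the Euclidean plane let $u(\theta):=(\sin\theta,\cos\theta)$ and $u_i:=u(i\Delta)$. For $0\le i<J$, set $\kappa(z):=\alpha^i$ if $z\ne0$ and the angle between $z$ and $u_0$ lies in $[i\Delta,(i+1)\Delta)$. At all other points set $\kappa(z):=\mu\alpha^J$. Conditions (a) and (c) hold. The superlevel sets of $\kappa$ are convex cones and $\kappa\le1$, so

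$$\kappa(z+v)\ge\min\{\kappa(z),\kappa(v)\}\ge\kappa(z)\kappa(v). \tag{16}$$

*For every $z_0$, the vector $\kappa(z_0)u_0$ satisfies* (5) *for all choices of at most $N$ points $z_i$.* Indeed, choose $j\in\{1,\dots,J-1\}$ such that $\kappa(z_i-z_0)\ne\alpha^j$ for all these points. Consider the list

$$q_i:=\alpha^iu_i\ \ (0\le i<j),\qquad q_i:=\mu\alpha^iu_i\ \ (j<i\le J).$$

Each $q_i$ with $i>0$ is the projection of its predecessor in the list onto $\mathbb Ru_i$. It therefore differs from that predecessor by a positive multiple of $u(i\Delta+\pi/2)$. So for $0\le\theta\le\pi$, the largest $\langle q_i,u(\theta)\rangle$ is attained at the last listed $i$ with $i\Delta\le\theta$.

Let $f$ be the support function of the points $q_i$ and their reflections in $\mathbb Ru_0$. Then $u_0\in\partial f(0)$, and $s_f(v)\le\kappa(v)$ whenever $\kappa(v)\neq\alpha^j$. By (16), the function $g:=\kappa(z_0)f(\cdot-z_0)$ has $s_g(z_i)\le\kappa(z_i)$ at the chosen points. Now (6) gives (5).

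*Nevertheless $\kappa$ is not admissible.* Otherwise $M_\kappa(u_0)$ contains a unit vector $p$. Take $g$ from Lemma 3.2, and let $Q\ni p$ be the closure of the range of $\partial g$. For a unit vector $u$, take a cluster point of the subgradients of least norm at $Ru$ as $R\to\infty$. It lies in $Q$, has norm at most $\kappa(u)$, and maximizes $\langle\cdot,u\rangle$ over $Q$ by monotonicity of $\partial g$.

The choice $u=p$ shows that $p$ makes an angle less than $\Delta$ with $u_0$. The choices $u=u(\pm\Delta)$ then force $p=u_0$. If $\alpha^{i-1}u_{i-1}\in Q$, the cluster point for $u=u_i$ has inner product at least $\alpha^i$ with $u_i$. For $i<J$ it must therefore equal $\alpha^iu_i$. For $i=J$ we obtain $\alpha^J\le\mu\alpha^J$, a contradiction.

## 4 Applications to convex multifunctions

In this section $\mathbb R^n$ and $\mathbb R^m$ carry arbitrary norms. Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$ have a nonempty closed convex graph $\operatorname{Gr}(\Gamma)$. Let $\kappa_\Gamma(x_0)$ be the least $t\ge0$ such that

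$$\operatorname{dist}(y,\Gamma(x_0))\le t\,\|x-x_0\|\quad\text{for all }(x,y)\in\operatorname{Gr}(\Gamma),$$

with $\kappa_\Gamma(x_0)=\infty$ if there is none. This is the best constant in the global error bound studied in [5,8,15]. It is called the Hoffman modulus in [3].

**Theorem 4.1** *The function $\kappa_\Gamma$ is admissible. Conversely, if $m\ge2$, every admissible function on $\mathbb R^n$ equals $\kappa_\Gamma$ for some closed convex multifunction $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^m$ whose values are all nonempty.*

*Proof* For $y\in\mathbb R^m$, the function $d_y(x):=\operatorname{dist}(y,\Gamma(x))$ is closed, proper and convex. If $\kappa_\Gamma(x_0)\le t$, the triangle inequality gives

$$d_y(x_0)\le d_y(x)+t\|x-x_0\|\quad\text{for all }x,y.$$

Conversely, this inequality with $y\in\Gamma(x)$ gives $\kappa_\Gamma(x_0)\le t$. By (4), $\kappa_\Gamma=\sup_ys_{d_y}$, which is admissible by Proposition 3.1.

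Now let $\kappa$ be admissible. Write $\kappa=\sup_ks_{f_k}$ with finite convex $f_k$, each repeated infinitely often. Choose $e\in\mathbb R^m$ and functionals $u$ and $u'\ne0$ with

$$\|e\|=\|u\|=\langle u,e\rangle=1,\qquad\langle u',e\rangle=0 .$$

Put $u_k:=u+u'/k$, take $\gamma_k$ from Lemma 3.4 with $a_k=1/k$, and define

$$\Gamma(x):=\{y:\langle u_k,y\rangle+f_k(x)\le\gamma_k\ \text{ for all }k\}.$$

The graph is closed and convex. The functionals $u,u'$ are independent, so Lemma 3.4 shows that all values are nonempty and that

$$\sigma_{\Gamma(x)}(u_k)=\gamma_k-f_k(x)\quad\text{for }\|x\|\le k. \tag{17}$$

If $\kappa(x_0)<\infty$ and $y\in\Gamma(x)$, then $y-\kappa(x_0)\|x-x_0\|e\in\Gamma(x_0)$ by (4). Hence $\kappa_\Gamma\le\kappa$.

If $t:=\kappa_\Gamma(x_0)<\infty$, then

$$\sigma_{\Gamma(x)}(u_k)\le\sigma_{\Gamma(x_0)}(u_k)+t\|u_k\|\|x-x_0\|\quad\text{for all }x.$$

By (17) and (4), $s_{f_k}(x_0)\le t\|u_k\|$ for $k>\|x_0\|$. Since $\|u_k\|\to1$ and each function recurs infinitely often, $\kappa(x_0)\le t$. □

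*Remark 4.1* By Theorem 4.1, the best constants of any closed convex multifunction between finite dimensional spaces are reproduced exactly by one with nonempty values in a plane. By Proposition 3.3, a bound $\kappa_\Gamma\le t$ on a nonempty closed set $F$, with $t>0$, implies $\kappa_\Gamma\le t\rho_F$. For $m\ge2$, equality can hold everywhere.

*Remark 4.2* Apply the first part of Theorem 4.1 to the multifunction $b\mapsto S_b$, regarded as having values in the finite dimensional space $X/\ker(A)$. By (9), $b\mapsto\tau_b$ is then admissible on $\mathbb R^m$ for every $A$, every $K$ and every norm on $\mathbb R^m$. In particular, the maximum principle holds on bounded open subsets of $\mathbb R^m$ without the assumptions of Section 3.
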